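\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dH}{\mathrm{H}}
\newcommand{\dX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\title{Optimal entropy decay rates from a single hyper-contractivity estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a measure-preserving transition kernel and let $1<p<q<\infty$. Salez showed that if $\|T\|_{p\to q}\le 1$, then $T$ contracts relative entropy by the factor $p/q$. We prove that when $T$ belongs to a reversible, strongly continuous Markov semi-group, this one estimate forces entropy to decay at the faster geometric rate $(p-1)/(q-1)$, up to an explicit prefactor depending only on $p$ and $q$. This rate is optimal, while the optimal rate is $p/q$ for general kernels and $\min(p/q,q'/p')$ for reversible ones. We also relax the hypothesis: in each of the three settings, if $\|T\|_{p\to q}$ is merely finite, the asymptotic rate of entropy decay is at most the larger of the above constant and the asymptotic rate of variance decay, whatever the value of the norm.
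\end{abstract}

\section{Introduction}

\paragraph{Kernels and semi-groups.} Let $(\dX,\cA,\pi)$ be a probability space. By a \emph{kernel} we always mean a Markov transition kernel $T$ on $\dX$ with $\pi T=\pi$. It acts on functions by $Tg(x)=\int g(y)T(x,\dd y)$. We write $T^\star$ for its adjoint in $L^2(\pi)$, extended to $L^1(\pi)$, so that $\mu T$ has density $T^\star f$ when $\mu$ has density $f$. The kernel is \emph{reversible} if $T^\star=T$. A \emph{reversible semi-group} is a family $(P_t)_{t\ge0}$ of reversible kernels forming a strongly continuous semi-group on $L^2(\pi)$. This includes both reversible diffusions and reversible jump processes.

\paragraph{Hyper-contractivity.} We fix exponents $1<p<q<\infty$, with H\"older conjugates $p'$ and $q'$, and denote by $\|T\|_{p\to q}$ the norm of $T$ from $L^p(\pi)$ to $L^q(\pi)$. The kernel is \emph{hyper-contractive} if
\begin{equation}\label{HC}
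\|T\|_{p\to q}\ \le\ 1,
\end{equation}
and \emph{hyper-bounded} if this norm is finite. The model examples are the Ornstein--Uhlenbeck semi-group \cite{Nelson} and the symmetric two-point semi-group \cite{Bonami,Beckner}. When these are normalized to have spectral gap one, $P_t$ satisfies \eqref{HC} exactly under Nelson's condition $e^{-2t}\le\frac{p-1}{q-1}$.

\paragraph{Entropy contraction.} The relative entropy of a probability measure $\mu$ is $\dH(\mu\,|\,\pi)=\int f\log f\,\dd\pi$ if $\mu$ has a density $f$, and $+\infty$ otherwise. Let $\eta(T)\in[0,1]$ be the smallest constant such that
\[
\dH(\mu T\,|\,\pi)\ \le\ \eta(T)\,\dH(\mu\,|\,\pi)
\]
for every $\mu$ with finite entropy. With $\Pi g:=\int g\,\dd\pi$, the limits
\[
\Theta(T):=\lim_{n\to\infty}\eta(T^n)^{1/n},\qquad
\varrho(T):=\lim_{n\to\infty}\|T^n-\Pi\|_{2\to2}^{1/n}
\]
exist by sub-multiplicativity. Thus $\Theta(T)$ and $\varrho(T)^2$ are the geometric rates at which entropy and variance decay, uniformly in the initial condition. Salez \cite[Theorem 1]{Salez} proved that, for every kernel,
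\begin{equation}\label{salez}
\|T\|_{p\to q}\le1\quad\Longrightarrow\quad\eta(T)\le\frac pq,
\end{equation}
and hence $\Theta(T)\le p/q$. On finite spaces, the link between the two properties goes back to Ahlswede and G\'acs \cite{AG}. We ask which rate \eqref{HC} really guarantees, and how much of it survives when the constant $1$ is replaced by an arbitrary one.

\section{Results and discussion}

Our main result concerns semi-groups, which are the principal application of \eqref{salez} in \cite{Salez}. In the reversible case, the ratio $p/q$ can be replaced by Nelson's ratio. Set
\[
K\ :=\ \frac{\max\{r(1-r)\colon 1/q\le r\le 1/p\}}{\min\{r(1-r)\colon 1/q\le r\le 1/p\}}.
\]

\begin{theorem}[Nelson's rate from a single time]\label{th:main}
Let $(P_t)_{t\ge0}$ be a reversible semi-group such that $\|P_\tau\|_{p\to q}\le1$ for one time $\tau>0$. Then, for all $t\ge0$,
\begin{equation}\label{main}
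\eta(P_t)\ \le\ K\left(\frac{p-1}{q-1}\right)^{t/\tau}\ \le\ \left(\frac{p-1}{q-1}\right)^{t/\tau-1}.
\end{equation}
Moreover, the constant in \eqref{salez} is strictly improved at the time $\tau$ itself:
\begin{equation}\label{sametime}
\eta(P_\tau)\ \le\ \frac pq\,\exp\left(-\frac{16\,(q-p)}{pq\,(pq+8)}\right).
\end{equation}
\end{theorem}

Our second result weakens the hypothesis \eqref{HC} and applies to all kernels. We consider three nested classes, each with its own constant $\theta$:
\begin{enumerate}[(i)]
\item arbitrary kernels, with $\theta=\frac pq$;
\item reversible kernels, with $\theta=\min\big(\frac pq,\frac{q'}{p'}\big)$;
\item kernels $P_\tau$, $\tau>0$, of a reversible semi-group, with $\theta=\frac pq\cdot\frac{q'}{p'}=\frac{p-1}{q-1}$.
\end{enumerate}

\begin{theorem}[Hyper-bounded kernels]\label{th:bounded}
Let $T$ belong to one of these classes, with constant $\theta$, and suppose that $M:=\|T\|_{p\to q}<\infty$. Then
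\begin{equation}\label{rate}
\varrho(T)^2\ \le\ \Theta(T)\ \le\ \max\{\varrho(T)^2,\theta\}.
\end{equation}
More precisely, if $\|T^n-\Pi\|_{2\to2}^2\le Dv^n$ for all $n\ge1$, and if $\alpha>\max(v,\theta)$, then $\eta(T^n)\le C\alpha^n$ for all $n\ge1$, where $C$ depends only on $p,q,M,D,v,\alpha$.
\end{theorem}

In particular, as soon as $\varrho(T)^2\ge\theta$, entropy and variance decay at exactly the same rate under a hyper-bounded kernel. Finally, we show that under \eqref{HC} none of the three constants can be lowered.

\begin{theorem}[Optimality]\label{th:sharp}
In each of the classes (i), (ii), (iii), the supremum of $\Theta(T)$ over all probability spaces and all kernels of the class satisfying \eqref{HC} equals $\theta$. Furthermore, for each integer $n\ge1$, the supremum of $\eta(P_n)$ over all finite-state, not necessarily reversible, Markov semi-groups with $\|P_1\|_{p\to q}\le1$ equals $(p/q)^n$.
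\end{theorem}

So the constant in \eqref{salez} is optimal in full generality, and neither reversibility nor continuous time can be dropped from \eqref{main}, even if the prefactor $K=K(p,q)$ is enlarged.

Let us compare Theorem \ref{th:main} with earlier bounds, taking $p=2$. If a reversible semi-group satisfies $\|P_t\|_{2\to1+e^{4\beta t}}\le1$ for \emph{all} $t\ge0$, then Gross's theorem \cite{Gross} provides a log-Sobolev inequality, which gives $\eta(P_t)\le e^{-4\beta t}$; see \cite{DSC}. By Theorem \ref{th:main}, the same estimate at \emph{one} time $\tau$ already gives
\[
\eta(P_t)\ \le\ e^{-4\beta(t-\tau)}.
\]
On a finite space with minimal mass $\pi_\star$, Pinsker's inequality then bounds the total-variation mixing time at precision $\varepsilon$ by
\[
\tau+\frac1{4\beta}\log_+\left(\frac{\log(1/\pi_\star)}{2\varepsilon^2}\right).
\]
The leading constant is the one found in \cite{Salez}, where hyper-contractivity is used at a time as large as the resulting bound.

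There are two standard ways to exploit an estimate at a single time. One is to iterate \eqref{salez}, which gives the exponent $\log(q/2)$ per period $\tau$. The other is to derive a log-Sobolev inequality by Stein interpolation, as in the proof of \cite[Theorem 3.9]{DSC}, which gives $4(1/2-1/q)$. These are the integrals over $[1/q,1/2]$ of the functions $1/r$ and $4$. Our exponent is the integral of $1/(r(1-r))$, and is strictly larger than both. For instance, when $q=10$, the rates $1/5$ and $e^{-8/5}\approx0.202$ become $1/9$.

The closest work to Theorem \ref{th:bounded} is by Gao and Wang \cite{GW1,GW2}, who treat finite-dimensional quantum channels. They show that an $L^2\to L^q$ bound $M$, together with strict $L^2$ contraction, implies one-step entropy contraction. Their estimates carry no prefactor, and Theorem \ref{th:bounded} does not replace them at short times. However, their contraction factors tend to $1$ as $M\to\infty$, whereas the rate in \eqref{rate} does not involve $M$.

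To prove Theorem \ref{th:main}, we run the duality argument of \cite{Salez} along a time-changed trajectory of the semi-group. Reversibility lets us slow the trajectory down, or run it backwards, at a cost proportional to the entropy production. This is in the spirit of the entropic dual form of hyper-contractivity \cite{CCE,Nair} and of the dynamical formulation of entropic transport \cite{GLR}, although we use no result from those papers. A suitable time change then shows that a moving average of the entropy decays at least at Nelson's rate.

\begin{remark}[Prefactor]
The bound \eqref{main} cannot hold with $K=1$ for all exponents. Take $P_t=e^{-t}\mathrm{Id}+(1-e^{-t})\Pi$ on $N$ equally likely points. The inequality $\|g\|_q^2\le(\Pi g)^2+(q-1)\|g-\Pi g\|_q^2$, valid for $q\ge2$ \cite{RX}, gives $\|P_\tau\|_{2\to q}\le1$ with $q=1+e^{2\tau}/N$ when $\tau$ is large. With $K=1$, letting $\tau\to\infty$ would yield $\eta(P_1)\le e^{-2}$. But a Dirac mass and \eqref{set} below give $\eta(P_1)\ge e^{-1}-\log2/\log N$, a contradiction for large $N$. We do not claim that our value of $K$, or the constant in \eqref{sametime}, is optimal.
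\end{remark}

\section{Proofs of the theorems}

We write $a:=1/q$ and $b:=1/p$, and integrals over $\dX$ are taken against $\pi$ unless otherwise stated. Call a function \emph{regular} if its values lie in a compact subset of $(0,\infty)$.

An inequality $\dH(\mu T\,|\,\pi)\le c\,\dH(\mu\,|\,\pi)+h$ needs only to be checked on regular densities. Indeed, if a density $f$ has finite entropy, the normalized truncations of $f$ to $[1/k,k]$ converge to $f$ in $L^1$, and their entropies converge by dominated convergence. The left-hand side is lower semi-continuous in $L^1$ by Fatou's lemma.

We shall repeatedly use the variational inequality
\begin{equation}\label{var}
\int\varphi\,\dd\mu\ \le\ \dH(\mu\,|\,\pi)+\log\int e^\varphi,
\end{equation}
valid for bounded $\varphi$. The choice $\varphi=\one_B\log(1/\pi(B))$ gives
\begin{equation}\label{set}
\dH(\mu\,|\,\pi)\ \ge\ \mu(B)\log\frac1{\pi(B)}-\log2.
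\end{equation}
If $f$ is a regular density and $g$ is regular with $\|g\|_p=1$, the choice $\varphi=q\log Tg$ gives
\begin{equation}\label{dual}
\int f\log Tg\ \le\ a\int f\log f+\log\|T\|_{p\to q}.
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}

With Theorem \ref{th:bounded} in mind, we only assume that $M:=\|P_\tau\|_{p\to q}$ is finite, and we set
\begin{equation}\label{defh}
h\ :=\ \frac{\log M}{b-a}\ \ge\ 0.
\end{equation}
Let $L$ be the generator in $L^2(\pi)$. For $u$ in its domain and any $v\in L^2(\pi)$, reversibility gives
\begin{equation}\label{form}
\cE(u,v):=-\int vLu=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\iint\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)\,\pi(\dd x)P_\varepsilon(x,\dd y).
\end{equation}
We begin with a relative of the Stroock--Varopoulos inequalities (for which see \cite{MOS}).

\begin{lemma}\label{lm:form}
If $f,g$ are regular and in the domain of $L$, and $\kappa\in[-1,1]$, then
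\[
\cE(g,f/g)-\kappa\,\cE(f,\log g)\ \le\ \frac{(1-\kappa)^2}4\,\cE(f,\log f).
\]
\end{lemma}

\begin{proof}
We compare the integrands in \eqref{form}. Write $f(x)/f(y)=e^{2u}$ and $g(x)/g(y)=e^{2v}$, where $u\ge0$ by symmetry. After division by $\sqrt{f(x)f(y)}$, the required inequality is
\[
4\sinh v\,\sinh(u-v)-4\kappa v\sinh u\ \le\ (1-\kappa)^2u\sinh u.
\]
In terms of $w:=u-2v$, it becomes
\begin{equation}\label{twopoint}
2(\cosh u-\cosh w)+2\kappa w\sinh u\ \le\ (1+\kappa^2)\,u\sinh u.
\end{equation}
If $|w|<u$, we integrate the bound $\sinh z\le\frac zu\sinh u$ over $z\in[|w|,u]$. The left-hand side of \eqref{twopoint} is then at most $\frac{\sinh u}u(u^2-w^2+2\kappa uw)$, and $2\kappa uw-w^2\le\kappa^2u^2$.

If $|w|\ge u$, convexity gives $\cosh w\ge\cosh u+(|w|-u)\sinh u$. The left-hand side of \eqref{twopoint} is then at most $2\big(u-(1-|\kappa|)|w|\big)\sinh u\le2|\kappa|u\sinh u$, and $2|\kappa|\le1+\kappa^2$.
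\end{proof}

Fix a regular density $f$, and put $f_s:=P_sf$ and $H(s):=\int f_s\log f_s$. By the spectral theorem, $s\mapsto f_s\in L^2(\pi)$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with derivative $Lf_s$. All the $f_s$ take their values in one compact subinterval of $(0,\infty)$. The chain rule applies to integrals of smooth functions of such curves, because the Taylor remainder is bounded by a constant times the squared $L^2$ norm of the increment. In particular, $H$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with
\[
I(s)\ :=\ -H'(s)\ =\ \cE(f_s,\log f_s)\ \ge\ 0.
\]

\begin{lemma}[Time change]\label{lm:path}
For every $C^1$ map $s\colon[0,\tau]\to(0,\infty)$ with $|\dot s|\le1$,
\[
bH(s(\tau))-aH(s(0))\ \le\ \log M+\frac14\int_0^\tau\big(1-\dot s(t)\big)^2I(s(t))\,\dd t.
\]
\end{lemma}

\begin{proof}
Let $g:=f_{s(\tau)}^{\,b}$, which is regular with $\|g\|_p=1$, and define
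\[
g_t:=P_{\tau-t}\,g,\qquad F(t):=\int f_{s(t)}\log g_t.
\]
As above, $F$ is continuous on $[0,\tau]$ and $C^1$ on $(0,\tau)$. Lemma \ref{lm:form} with $\kappa=\dot s(t)$ yields
\[
F'(t)=\cE\big(g_t,f_{s(t)}/g_t\big)-\dot s(t)\,\cE\big(f_{s(t)},\log g_t\big)\ \le\ \frac{(1-\dot s(t))^2}4\,I(s(t)).
\]
Now integrate, noting that $F(\tau)=bH(s(\tau))$ and that $F(0)\le aH(s(0))+\log M$ by \eqref{dual}.
\end{proof}

The choice $\dot s=1$ gives back \eqref{salez}. To do better, set
\[
\lambda\ :=\ \frac1\tau\log\frac{q-1}{p-1},
\]
and let $r$ solve the logistic equation $\dot r=\lambda r(1-r)$ with $r(0)=a$. Since $\log\frac r{1-r}$ increases at speed $\lambda$, we have $r(\tau)=b$. For $t\in[0,\tau]$, define
\[
\ell(t)\ :=\ \frac1\lambda\log\frac{r(t)(1-r(t))}{\min_{a\le x\le b}x(1-x)}.
\]
Then $\dot\ell=1-2r\in(-1,1)$, and the range of $\ell$ is $[0,\ell_\star]$, where $\ell_\star:=\lambda^{-1}\log K$. In particular $\ell_\star<\tau$, which is the second inequality in \eqref{main}.

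Fix $\sigma>0$ and apply Lemma \ref{lm:path} to $s(t)=\sigma+\ell(t)$. In terms of $G:=H-h$, it reads
\[
r(\tau)G(s(\tau))-r(0)G(s(0))\ \le\ \int_0^\tau r^2I(s)\,\dd t.
\]
The left-hand side equals $\int_0^\tau\big[\dot r\,G(s)-r(1-2r)I(s)\big]\dd t$. Since $r^2+r(1-2r)=\dot r/\lambda$, we obtain
\[
\lambda\int_0^\tau\dot r(t)\,G(\sigma+\ell(t))\,\dd t\ \le\ \int_0^\tau\dot r(t)\,I(\sigma+\ell(t))\,\dd t.
\]
This says that the moving average
\[
\overline G(\sigma)\ :=\ \frac1{b-a}\int_0^\tau\dot r(t)\,G(\sigma+\ell(t))\,\dd t
\]
satisfies $\overline G{}'\le-\lambda\overline G$ on $(0,\infty)$. As $\overline G$ is continuous at $0$ and $G$ is non-increasing,
\[
G(\sigma+\ell_\star)\ \le\ \overline G(\sigma)\ \le\ e^{-\lambda\sigma}\,\overline G(0)\ \le\ e^{-\lambda\sigma}H(0)
\]
for all $\sigma\ge0$. Therefore
\begin{equation}\label{defective}
H(t)\ \le\ Ke^{-\lambda t}H(0)+h
\end{equation}
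for $t\ge\ell_\star$. The same holds for $t<\ell_\star$, because then $Ke^{-\lambda t}\ge1$. When $M=1$, this is \eqref{main}.

It remains to prove \eqref{sametime}, so let $M=1$. On constant paths, Lemma \ref{lm:path} gives $I\ge\frac4\tau(b-a)H$. On the paths $s(t)=\sigma+\kappa t$, with $0<\kappa<1$ and $\sigma\downarrow0$, it gives
\[
bH(\kappa\tau)-aH(0)\ \le\ k\big(H(0)-H(\kappa\tau)\big),\qquad k:=\frac{(1-\kappa)^2}{4\kappa}.
\]
Using the latter bound on $[0,\kappa\tau]$ and the former on $[\kappa\tau,\tau]$, we get
\[
\eta(P_\tau)\ \le\ \frac{a+k}{b+k}\,e^{-4(b-a)(1-\kappa)}\ \le\ \frac ab\,\exp\left((b-a)\Big[\frac k{ab}-4(1-\kappa)\Big]\right).
\]
The last step follows by integrating $\frac1x-\frac1{x+k}\le\frac k{x^2}$ over $[a,b]$. For $\kappa=\frac{pq}{pq+8}$, the bracket equals $-2(1-\kappa)=-\frac{16}{pq+8}$, and \eqref{sametime} follows.\qed

\subsection{Proof of Theorem \ref{th:bounded}}

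The main point is to remove an additive defect as in \eqref{defective}, at a cost in the rate which does not depend on the size of the defect.

\begin{lemma}[Removing the defect]\label{lm:tight}
Let $S$ be a kernel, $\vartheta\in(0,1]$ and $h\ge0$. Suppose that $\|S-\Pi\|_{2\to2}^2\le\vartheta$ and that $\dH(\mu S\,|\,\pi)\le\vartheta\,\dH(\mu\,|\,\pi)+h$ for all $\mu$. Then, for all $n\ge0$,
\[
\eta(S^n)\ \le\ 50A\,(3\vartheta)^n,\qquad\text{where }A:=e^{(h+6)/\vartheta}.
\]
\end{lemma}

\begin{proof}
At each step we cut the density at height $A$. The entropy assumption will control the upper part, and the $L^2$ assumption the lower part.

\emph{Step 1: the upper part.} Let $w$ be a bounded function with values in $\{0\}\cup(A,\infty)$ and $\int w\le1$. Put $W:=S^\star w$, $B:=\{W>A\}$ and $\widetilde w:=W\one_B$. We claim that
\begin{equation}\label{upper}
\int\widetilde w\log\widetilde w\ \le\ 3\vartheta\int w\log w.
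\end{equation}
Let $m:=\int\widetilde w\le\int w\le1$. We may assume that $m>0$. Define
\[
\xi:=\one_B\log W,\qquad\chi:=\xi+\one_B\log\frac1m,
\]
so that $\int e^\chi\le2$. If $\pi(E)>0$ and $\mu=\pi(\cdot\,|\,E)$, then \eqref{var} applied to $\mu S$ gives
\[
\int S\chi\,\dd\mu\ \le\ \vartheta\log\frac1{\pi(E)}+h+1.
\]
Taking for $E$ a super-level set of $S\chi$, we deduce that
\[
\pi(S\chi>\vartheta z+h+1)\ \le\ e^{-z}\qquad(z\ge0).
\]
Fix $y>0$ and choose $z=y+\log\frac1m\ge y$. Since $\min(\xi,y)\le y\one_B$, we have $\chi\ge\frac zy\min(\xi,y)$. Consequently,
\[
\pi\big(S\min(\xi,y)>\vartheta y+h+1\big)\ \le\ e^{-z}\ =\ me^{-y}.
\]
Also $(\xi-y)_+\le e^{-y}\widetilde w$, so Markov's inequality gives $\pi\big(S(\xi-y)_+>1\big)\le me^{-y}$. Hence the function $\zeta:=(S\xi-h-2)_+/\vartheta$ satisfies $\pi(\zeta>y)\le2me^{-y}$ for all $y>0$, and therefore
\[
\int\big(e^{\zeta/2}-1\big)\ \le\ 2m.
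\]
Because $w$ is either $0$ or larger than $1$, Young's inequality gives $w\zeta/2\le w\log w+e^{\zeta/2}-1$. Thus
\[
\int\widetilde w\log\widetilde w=\int w\,S\xi\ \le\ (h+2)\int w+\vartheta\int w\zeta\ \le\ (h+6)\int w+2\vartheta\int w\log w.
\]
By the choice of $A$, we have $(h+6)\int w\le\vartheta\int w\log w$. This proves \eqref{upper}.

\emph{Step 2: the lower part.} Let $\mu$ have a regular density $f$. Write $H:=\dH(\mu\,|\,\pi)=\int\phi(f)$, where $\phi(x):=x\log x-x+1\ge0$. Define
\[
w_0:=f\one_{\{f>A\}},\quad u_0:=f-w_0,\qquad w_j:=\widetilde{w_{j-1}},\quad u_j:=S^\star w_{j-1}-w_j\quad(j\ge1).
\]
Then $0\le u_j\le A$ and, by induction,
\[
(S^\star)^nf=w_n+U,\qquad U:=\sum_{j=0}^n(S^\star)^{n-j}u_j.
\]
Since $x\log x\le2\phi(x)$ for $x>A$, Step 1 gives
\[
Y_j\ :=\ \int w_j\log w_j\ \le\ 2(3\vartheta)^jH.
\]
Next, $(x-1)^2\le2A\phi(x)$ on $[0,A]$ and $\phi\ge1$ on $(A,\infty)$, so $\Var(u_0)\le\int(u_0-1)^2\le2AH$. For $j\ge1$, we have $\Var(u_j)\le A\int w_{j-1}\le A\vartheta Y_{j-1}$. In all cases $\Var(u_j)\le2A(3\vartheta)^jH$. The $L^2$ assumption and the triangle inequality now yield
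\[
\Var(U)\ \le\ 2A(3\vartheta)^nH\Big(\sum_{i\ge0}3^{-i/2}\Big)^2\ \le\ 12A(3\vartheta)^nH.
\]
Moreover, $(1-\int U)^2=(\int w_n)^2\le Y_n$.

\emph{Step 3: recombination.} We have, pointwise,
\[
\phi(U+w_n)\ \le\ 4(U-1)^2+w_n\log w_n.
\]
Where $w_n=0$, this follows from $\phi(x)\le(x-1)^2$. Where $w_n>A\ge e^6$, it follows from the convexity of $\phi$, together with $\frac12\phi(2U)\le4(U-1)^2+1$ and $\frac12\phi(2w_n)\le w_n\log w_n-1$. Integrating, we conclude that
\[
\dH(\mu S^n\,|\,\pi)\ \le\ 4\Var(U)+5Y_n\ \le\ (48A+10)(3\vartheta)^nH\ \le\ 50A(3\vartheta)^nH.\qedhere
\]
\end{proof}

We now prove the theorem. In each of the three classes, with $h$ as in \eqref{defh}, we have
\begin{equation}\label{iterated}
\dH(\mu T^m\,|\,\pi)\ \le\ K\theta^m\,\dH(\mu\,|\,\pi)+h\qquad(m\ge1).
\end{equation}
In class (iii), this is \eqref{defective}. In class (i), we use the argument of \cite{Salez}, whose defective form is noted in \cite{GW1}. If $\mu$ has a regular density $f$ and $g=(T^\star f)^b$, then Jensen's inequality and \eqref{dual} give
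\[
b\,\dH(\mu T\,|\,\pi)=\int f\,T\log g\ \le\ \int f\log Tg\ \le\ a\,\dH(\mu\,|\,\pi)+\log M,
\]
and \eqref{iterated} follows by iteration, since $K\ge1$. In class (ii), duality gives $\|T\|_{q'\to p'}=M$. The same argument thus applies to the pair $(q',p')$ as well, with the same $h$.

Now let $D,v,\alpha$ be as in the statement. We may assume that $\alpha<1$. Choose $m\ge1$ such that $\max(K\theta^m,Dv^m)\le\alpha^m/3$. Lemma \ref{lm:tight} applies to $S=T^m$ with $\vartheta=\alpha^m/3$, and gives
\[
\eta(T^n)\ \le\ \eta\big(S^{\lfloor n/m\rfloor}\big)\ \le\ 50\,e^{3(h+6)\alpha^{-m}}\,\alpha^{n-m}.
\]
This is the quantitative assertion. Every $v>\varrho(T)^2$ is admissible for some $D$, so the upper bound in \eqref{rate} follows. The lower bound comes from the classical inequality $\eta(T^n)\ge\|T^n-\Pi\|_{2\to2}^2$. To obtain it, expand both entropies to second order in $\varepsilon$ at the density $1+\varepsilon u$, with $u$ bounded and centered.\qed

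\subsection{Proof of Theorem \ref{th:sharp}}

The upper bounds follow from \eqref{salez}, applied also to $(q',p')$ in class (ii), and from Theorem \ref{th:main} in class (iii). In class (iii), equality is attained by the two-point semi-group at the time $\tau$ given by $e^{-2\tau}=\frac{p-1}{q-1}$, since $\Theta(P_\tau)\ge\varrho(P_\tau)^2=e^{-2\tau}$. For the other lower bounds we use a centering principle, which goes back to Glimm \cite{Glimm} when $(p,q)=(2,4)$. We include a proof covering all exponents.

\begin{lemma}\label{lm:center}
There is $c=c(p,q)>0$ such that every kernel with $\|T-\Pi\|_{p\to q}\le c$ satisfies \eqref{HC}.
\end{lemma}

\begin{proof}
Implicit constants depend only on $p$ and $q$. It suffices to test \eqref{HC} on $g=1+u\ge0$ with $\int u=0$. For $s>1$, the function $\omega_s(x):=(1+x)^s-1-sx$ is comparable to $x^2$ on $[-1,1]$ and to $x^s$ on $[1,\infty)$. Set
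\[
E:=\int\omega_p(u)=\|g\|_p^p-1,\qquad u_1:=u\one_{\{u\le1\}},\qquad u_2:=u-u_1,\qquad r:=\min(p,2).
\]
Then $\|u_1\|_2^2\lesssim E$ and $\|u_2\|_r^r\le\|u_2\|_p^p\lesssim E$. With $R:=T-\Pi$, we have $Tu=Ru_1+Ru_2$ and $|Ru_1|\le2$.

Let $\psi(x)$ equal $x^2$ for $|x|\le1$ and $|x|^q$ otherwise. Then $\omega_q\lesssim\psi$ and $\psi(x+y)\lesssim\psi(x)+\psi(y)$, so $\omega_q(Tu)\lesssim|Ru_1|^2+|Ru_2|^r+|Ru_2|^q$. Hence
\[
\|Tg\|_q^q-1\ \lesssim\ \big(\|R\|_{2\to2}^2+\|R\|_{r\to r}^r\big)E+\|R\|_{p\to q}^q\,E^{q/p}.
\]
We have $\|R\|_{p\to p}\le\|R\|_{p\to q}\le c$, and $R$ has norm at most $2$ on $L^1$ and on $L^\infty$. By the Riesz--Thorin theorem, the three norms above tend to $0$ with $c$, uniformly in $T$. For small $c$, we conclude that
\[
\|Tg\|_q^q\ \le\ 1+\max(E,E^{q/p})\ \le\ (1+E)^{q/p}\ =\ \|g\|_p^q.\qedhere
\]
\end{proof}

Our examples live on $\{0,1,2,\dots\}$ or on an initial segment of it. They depend on a parameter tending to infinity, in such a way that
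\begin{equation}\label{small}
\sum_{k\ge1}\pi(k)^\varepsilon\ \longrightarrow\ 0\qquad\text{for every }\varepsilon>0.
\end{equation}
For any kernel $T$ preserving $\pi$, the triangle inequality then gives
\[
\|T-\Pi\|_{p\to q}\ \le\ \sum_{x,y}\frac{\pi(x)^a}{\pi(y)^b}\,|T(x,y)-\pi(y)|\ \le\ \Sigma(T)+o(1),
\]
where
\[
\Sigma(T):=\sum_{x,y\ge1}\frac{\pi(x)^a}{\pi(y)^b}\,T(x,y).
\]
The second inequality uses \eqref{small} and the bound $T(0,y)\le\pi(y)/\pi(0)$, which follows from stationarity and also forces $T(0,0)\to1$. By Lemma \ref{lm:center}, \eqref{HC} eventually holds whenever $\Sigma(T)\to0$.

\paragraph{Class (i).} Fix $\alpha\in(0,\theta)$. Let $\pi(k):=\exp(-\beta\alpha^{-k})$ for $k\ge1$, with the remaining mass at $0$, and let $\beta\to\infty$. Then \eqref{small} holds, $\pi$ is eventually decreasing, and $\pi(k-1)=\pi(k)^\alpha$ for $k\ge2$. The kernel
\begin{equation}\label{descent}
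T(k,k-1)=1\quad(k\ge1),\qquad T(0,k)=\frac{\pi(k)-\pi(k+1)}{\pi(0)}\quad(k\ge0)
\end{equation}
preserves $\pi$, and $\Sigma(T)=\sum_{k\ge2}\pi(k)^{a-\alpha b}\to0$. So \eqref{HC} holds for large $\beta$. Starting from a Dirac mass at any $k>n$ gives $\eta(T^n)\ge\alpha^n$. Hence $\Theta(T)\ge\alpha$.

\paragraph{Class (ii).} Take $\pi$ of the same form, now with $\alpha<\theta=\min\big(\frac ab,\frac{1-b}{1-a}\big)$. For $k\ge1$, let $c_k:=\sum_{j\ge0}(-1)^j\pi(k+j)$, so that $0\le c_k\le\pi(k)$ and $c_k+c_{k+1}=\pi(k)$. The formulas
\[
T(k,k-1)=\frac{c_k}{\pi(k)},\qquad T(k-1,k)=\frac{c_k}{\pi(k-1)}\quad(k\ge1),\qquad T(0,0)=1-T(0,1)
\]
define a reversible kernel, with
\[
\Sigma(T)\ \le\ \sum_{k\ge2}\Big(\pi(k)^{a-\alpha b}+\pi(k)^{1-b-\alpha(1-a)}\Big)\ \longrightarrow\ 0.
\]
Fix $\beta$ large enough for \eqref{HC} to hold. Since $T(k-1,k)\le\pi(k)^{1-\alpha}$ for $k\ge2$, we have $T^n(k,k-n)\to1$ as $k\to\infty$, for each $n$. Applying \eqref{set} to the measure $T^n(k,\cdot)$ and the set $\{k-n\}$, and letting $k\to\infty$, we find $\eta(T^n)\ge\alpha^n$. Again $\Theta(T)\ge\alpha$.

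\paragraph{Non-reversible semi-groups.} Fix $n\ge1$ and $\alpha\in(0,p/q)$, and let $N\to\infty$. On $\{0,\dots,(n+1)N\}$, put $\pi(k):=\exp(-\sqrt N\,\alpha^{-k/N})$ for $k\ge1$, with the remaining mass at $0$. Then \eqref{small} holds. Define $T$ by \eqref{descent}, with $\pi=0$ outside the state space, and let
\[
P_t\ :=\ e^{tN(T-\mathrm{Id})}.
\]
Choose $\gamma\in(0,1)$ with $\alpha^\gamma<a/b$, and let $m:=\lceil\gamma N\rceil$. The chain descends deterministically until it reaches $0$, so $T^m(x,y)\le\one_{\{y=x-m\}}+\pi(y)/\pi(0)$. Also $\pi(x-m)\ge\pi(x)^{\alpha^\gamma}$ for $x>m$. Hence $\Sigma(T^m)\to0$, and so
\[
\sup_{j\ge m}\|T^j-\Pi\|_{p\to q}\ =\ \|T^m-\Pi\|_{p\to q}\ \longrightarrow\ 0.
\]
For $j<m$, we use the crude bound $\|T^j-\Pi\|_{p\to q}\le2/\min\pi=e^{O(\sqrt N)}$. Now $P_1$ is the average of $T^j$ over a Poisson variable $j$ with mean $N$, which is less than $m$ with probability exponentially small in $N$. Therefore $\|P_1-\Pi\|_{p\to q}\to0$, and Lemma \ref{lm:center} gives $\|P_1\|_{p\to q}\le1$ for large $N$.

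Finally, start from the Dirac mass at $(n+1)N$, whose entropy is $\sqrt N\,\alpha^{-n-1}$. With probability tending to $1$, the process at time $n$ lies in $B:=\{k\ge N-N^{2/3}\}$, and $\log(1/\pi(B))\sim\sqrt N\,\alpha^{-1}$. By \eqref{set}, $\liminf_{N\to\infty}\eta(P_n)\ge\alpha^n$. Letting $\alpha\uparrow p/q$ completes the proof.\qed

\end{document}
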